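\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Unitary rational approximation of the exponential
with few distinct poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unitary rational function of degree $n$ with $k$ distinct poles can be
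applied to a Hermitian matrix using $k$ factorizations and $n$ linear solves.
We determine how well such functions approximate $\ee^{\ii\omega x}$ on
$[-1,1]$. For every $\omega>0$ and $1\le k\le\sqrt n$, the best uniform error
equals $\min\{1,(\omega/k)(\omega/\pi n)^{2k}\}$ up to absolute constant
factors, and this accuracy is reached by A-stable approximants. The lower bound
holds for all $k\le n$, and the upper bound does so with an additional factor
$\exp(Ck^2/n)$. The approximants use their poles unequally often. We also show
that products of Crank--Nicolson steps, with real step sizes of either sign,
reach an accuracy $\varepsilon\le1$ at the minimal degree
$(1+o(1))(\omega/\pi)\log(\omega/\varepsilon)$ as $\omega\to\infty$.
\end{abstract}

\section{Introduction}

Rational time integrators for the Schr\"odinger equation rest on an
approximation
\begin{equation}\label{eq:problem}
r(x)\approx \ee^{\ii\omega x},\qquad x\in I=[-1,1],
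\end{equation}
where $I$ contains the spectrum of the scaled Hamiltonian $H$ and $\omega>0$ is
the scaled time. The integrator conserves the norm if $r$ is \emph{unitary},
\begin{equation}\tag{$\star$}\label{eq:unitary}
|r(x)|=1,\qquad x\in\R .
\end{equation}
It is \emph{A-stable} if $|r(x)|\le1$ for $\imag x\ge0$.

Jawecki and Singh~\cite{JS24} showed that, under nondegeneracy assumptions, the
AAA and AAA--Lawson methods satisfy~\eqref{eq:unitary} automatically. Thus
unitarity is compatible with uniform accuracy on an interval. In~\cite{JS23}
they characterized the unitary best approximant of degree $n$, and showed that
its error is below the trivial value $2$ exactly when $\omega<(n+1)\pi$. Their
a priori bound gives convergence for $\omega\le1.47(n+1/2)$, and estimates for
larger frequencies were fitted to numerical data in~\cite{Ja25}.
Jawecki~\cite{Ja24} proved that imposing~\eqref{eq:unitary} at a given degree
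at most doubles the error.

These results measure cost by the degree. However, the degree only counts the
linear solves in an evaluation of $r(H)v$. With a direct solver, each
\emph{distinct} pole also requires a matrix factorization, which usually costs
much more than a solve and has to be stored if it is reused. The unitary best
approximant has $n$ distinct poles~\cite{JS23}, so it needs about one
factorization for each of the $\omega/\pi$ wavelengths in~\eqref{eq:problem},
or more. Crank--Nicolson with a fixed step needs one factorization in total,
but very many solves. This leads to the question of what accuracy unitary
methods can reach with $n$ solves and $k$ factorizations.

Let $E_{n,k}(\omega)$ be the least uniform error in~\eqref{eq:problem} among
unitary functions of degree at most $n$ with at most $k$ distinct poles. Our
main result, Theorem~\ref{thm:main}, implies
\begin{equation}\label{eq:law}
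E_{n,k}(\omega)\asymp
\min\Big\{1,\ \frac{\omega}{k}\Big(\frac{\omega}{\pi n}\Big)^{2k}\Big\},
\qquad \omega>0,\quad 1\le k\le\sqrt n .
\end{equation}
Here and below, $\asymp$ means equality up to absolute constant factors. Each
factorization therefore reduces the error by about the square of the number
$\pi n/\omega$ of solves per wavelength. We mention three further conclusions.
\begin{enumerate}
\item[(i)] For a fixed tolerance and $\omega\to\infty$, any fixed number
$\rho>1$ of solves per wavelength is enough, and the least number of
factorizations is then asymptotic to $\log\omega/(2\log\rho)$.
\item[(ii)] Unitarity is expensive when factorizations are limited. For fixed
$k$ and $\omega$, the error decays like $n^{-2k}$. Without~\eqref{eq:unitary},
one pole gives faster than geometric convergence, since polynomials are limits
of functions with one pole. So the factor two of~\cite{Ja24} has no analogue
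here.
\item[(iii)] Equal time steps are not optimal for large $k$. In the regime
$n\to\infty$, $\omega/n\to0$, repeating the unitary best approximant of degree
$k$ loses a factor which is exponential in $k$.
\end{enumerate}
We also treat the other classical restriction on the denominator, that the
poles be real in the variable $z=\ii x$. It raises the necessary number of
solves per wavelength to $(1+o(1))\log(\omega/\varepsilon)$ as
$\omega\to\infty$, where $\varepsilon\le1$ is the tolerance.

Restricted denominators have mostly been studied through the order at the
origin~\cite{NW77,WHN78}. Approximation of the exponential with a single
repeated pole, without~\eqref{eq:unitary}, is the subject of~\cite{An81,XZ26}.
Compositions of high order with negative steps go back to~\cite{Yo90} and
related work. For products of exponentials of noncommuting operators, a cost
$O(t\log^{4/3+o(1)}(t/\varepsilon))$ for long times $t$ was recently obtained
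in~\cite{MDK26}. We know of no earlier sharp bounds for the two problems
considered here.

The proof of~\eqref{eq:law} combines the phase error of~\cite{JS23} with the
order stars of Wanner, Hairer and N{\o}rsett~\cite{WHN78}. Building an
equioscillating function from its Riemann surface is an idea familiar from comb
functions~\cite{EY12}. The new point is that the order star is a flat surface
whose dimensions are the multiplicities and the error, and that the frequency
can be recovered from this surface by a Dirichlet principle.

\paragraph{Outline of the paper.}
Section~\ref{sec:phase} states Theorem~\ref{thm:main} and shows that best
approximants equioscillate. Section~\ref{sec:star} describes their order stars
and derives the Dirichlet principle, Proposition~\ref{prop:dirichlet}. The two
bounds are proved in Section~\ref{sec:bounds}. In Section~\ref{sec:explicit}
we give nearly explicit poles and compare with equal time steps. Products of
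Crank--Nicolson steps are the topic of Section~\ref{sec:CN}. An averaging
estimate needed for the upper bound is proved in Appendix~\ref{app}.

\section{Products of Cayley transforms and the phase error}\label{sec:phase}

The zeros of a unitary rational function are the complex conjugates of its
poles. A unitary function with exactly $k$ distinct poles is therefore of the
form
\begin{equation}\label{eq:product}
r(x)=\ee^{\ii\gamma}\prod_{j=1}^k\Big(\frac{x-s_j}{x-\bar s_j}\Big)^{m_j},
\end{equation}
where $\gamma\in\R$, the multiplicities $m_j$ are positive integers, and the
$2k$ points $s_j,\bar s_j$ are distinct. Its degree is $m_1+\dots+m_k$, and it
is A-stable if all $\imag s_j>0$. Let $\U_{n,k}$ consist of the unitary
functions of degree at most $n$ with at most $k$ distinct poles, so that
\[
E_{n,k}(\omega)=\inf_{r\in\U_{n,k}}\ \max_{x\in I}|r(x)-\ee^{\ii\omega x}| .
\]
Throughout, $C$ denotes a positive absolute constant whose value may change.

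\begin{theorem}\label{thm:main}
For all integers $1\le k\le n$ and all $\omega>0$,
\begin{equation}\label{eq:main}
\min\Big\{2,\ \frac{\omega}{44(k+1)}
\Big(\frac{\omega}{\pi(n+1)}\Big)^{2k}\Big\}
\le E_{n,k}(\omega)\le
C\ee^{Ck^2/n}\,\frac{\omega}{k}\Big(\frac{\omega}{\pi n}\Big)^{2k}.
\end{equation}
The upper bound is satisfied by an A-stable element of $\U_{n,k}$.
\end{theorem}

The proof is given in Section~\ref{sec:bounds}. Since $(1+1/n)^{2k}\le\ee^2$
and $E_{n,k}\le2$, the theorem implies~\eqref{eq:law}. For $k>\sqrt n$, the gap
between the bounds amounts to changing $n$ by a factor $1+O(k/n)$.

\begin{corollary}\label{cor:count}
Fix $\rho>1$ and let $n=\lceil\rho\omega/\pi\rceil$. Let $0<\varepsilon\le1$,
and assume that $L=\log(\omega/\varepsilon)$ is at most $\sqrt\omega$. For
large $\omega$, the least $k$ with $E_{n,k}(\omega)\le\varepsilon$ is
\[
k=\frac{L-\log L}{2\log\rho}+O_\rho(1).
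\]
The same holds if A-stability is required.
\end{corollary}
\begin{proof}
For $k=O_\rho(L)$ we have $k^2/n=O_\rho(1)$. Hence the two nontrivial
expressions in~\eqref{eq:main} both equal
$\varepsilon\exp(L-2k\log\rho-\log k+O_\rho(1))$. The claim follows because
$E_{n,k}(\omega)$ is nonincreasing in $k$.
\end{proof}

\paragraph{The phase error.}
Assume that $r$ in~\eqref{eq:product} has a uniform error below $2$. Then
$\ee^{\ii\omega x}/r(x)=\ee^{\ii F(x)}$ for a smooth function
$F\colon\R\to\R$ with $\alpha:=\max_I|F|<\pi$, and the uniform error is
$2\sin(\alpha/2)$. Differentiation gives
\begin{equation}\label{eq:Fprime}
F'(x)=\omega+\ii\sum_{j=1}^k m_j\Big(\frac1{x-s_j}-\frac1{x-\bar s_j}\Big)
=\omega\,\frac{P(x)}{Q(x)},
\end{equation}
where $Q(x)=\prod_j(x-s_j)(x-\bar s_j)$, and $P$ is real and monic of degree
$2k$. In particular, the number of critical points of $F$ does not grow with
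the multiplicities.

Put $N=2k+1$. We say that $r$ \emph{equioscillates with amplitude $\alpha$} if
there are points $-1=\eta_0<\eta_1<\dots<\eta_N=1$ such that
\[
F(\eta_i)=(-1)^{i+1}\alpha\quad(0\le i\le N),\qquad
P(x)=\prod_{i=1}^{2k}(x-\eta_i).
\]
The $N$ intervals $[\eta_{i-1},\eta_i]$ will be called \emph{segments}. The
following statement extends the necessary condition
of~\cite[Theorem~5.1]{JS23} to multiple poles.

\begin{proposition}\label{prop:alt}
The infimum $E_{n,k}(\omega)$ is attained. If it is less than $2$, then every
minimizer equioscillates, with $k$ replaced by its actual number of distinct
poles.
\end{proposition}
\begin{proof}
Take a minimizing sequence. Along a subsequence the multiplicities are fixed,
$\ee^{\ii\gamma}$ converges, and each factor $(x-s_j)/(x-\bar s_j)$ converges
at all but at most one real point. Its limit is a factor of the same kind or a
unimodular constant. After cancellations the limit function lies in $\U_{n,k}$,
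and by continuity it is a minimizer.

Write a minimizer in the form~\eqref{eq:product}, where $k$ is now its number
of distinct poles. The derivatives of $F$ with respect to $\gamma$ and the real
and imaginary parts of the $s_j$ span the space of all $p/Q$, where $p$ is a
real polynomial of degree at most $2k$. If $F$ did not attain $\pm\alpha$
alternately at $2k+2$ points of $I$, then some such $p$ would have the sign of
$F$ at every point of $I$ where $|F|=\alpha$. A small change of the parameters
would then decrease $\alpha$, which is impossible.

Alternation points in the interior of $I$ are zeros of $P$. So there are
exactly $2k$ of them, and the remaining two are $\pm1$. Finally, $F'>0$ to the
left of the zeros of $P$, which gives $F(-1)=-\alpha$.
\end{proof}

\section{Order stars and a Dirichlet principle}\label{sec:star}

In this section $r$ has the form~\eqref{eq:product} with $k\ge1$, has degree
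$n$, and equioscillates with amplitude $\alpha$. The continuation of $F$ to the
upper half-plane $\C_+$ is multivalued, but
\[
u(x)=\imag F(x)=\omega\imag x+\log|r(x)|
\]
is single-valued. The sign pattern of $u$ is the order star of $r$. We measure
lengths in the flat metric $|F'(x)|\,|\mathrm dx|$. In this metric every
segment has length $2\alpha$.

\subsection{The flat structure of the order star}

\begin{proposition}\label{prop:star}
The zero set of $u$ in $\C_+$ consists of $k$ disjoint analytic arcs, which
join $\eta_1,\dots,\eta_{2k}$ in pairs. They divide $\C_+$ into an unbounded
region $\Omega_0$ and bounded regions $\Omega_1,\dots,\Omega_k$ with the
following properties.
\begin{enumerate}
\item[(a)] With a suitable numbering, $\Omega_j$ contains $s_j$ or $\bar s_j$.
With this point removed, $\Omega_j$ is isometric to a half-infinite cylinder of
circumference $2\pi m_j$.
\item[(b)] The branch $F_0$ of $F$ on $\Omega_0$ with $F_0(-1)=-\alpha$ maps
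$\Omega_0$ conformally onto $\C_+$. Moreover,
\begin{equation}\label{eq:lambda}
\lambda:=\tfrac12\big(F_0(1)-F_0(-1)\big)\le\pi n+\alpha,
\end{equation}
with equality if all $\imag s_j>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $u$ vanishes on $\R$. In $\C_+$ it has $k$ logarithmic
singularities and no critical points. It is positive for large $x\in\C_+$,
because $\log|r(x)|=O(|x|^{-2}\imag x)$. Exactly one zero curve enters $\C_+$
at each of the simple critical points $\eta_1,\dots,\eta_{2k}$, and none enters
elsewhere. Hence the zero set consists of $k$ arcs and a finite number $k_0$ of
closed curves. These cut out $k+k_0$ bounded regions, and each of them contains
a singularity by the maximum principle. Thus $k_0=0$, and each bounded region
contains exactly one singularity.

It follows that $|u|/m_j$ is a Green function of the Jordan domain $\Omega_j$.
So one of the functions $\exp(\pm\ii F/m_j)$ maps $\Omega_j$ conformally onto
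the unit disc, which is~(a).

In $\Omega_0$, the function $u$ is positive and harmonic, and it vanishes at
all finite boundary points. It is therefore a multiple of the imaginary part of
a Riemann map $\Omega_0\to\C_+$ which fixes $\infty$. Hence $F_0$ is itself such
a map. By~\eqref{eq:Fprime} and the residue theorem,
\[
F_0(1)-F_0(-1)=F(1)-F(-1)+2\pi\sum_j m_j\operatorname{sign}(\imag s_j).
\]
Since $F(1)-F(-1)=2\alpha$, this proves~\eqref{eq:lambda}.
\end{proof}

Each segment borders exactly one region. Along the boundary of any region, an
arc is followed at both ends by a full segment. Since there are $k$ arcs, at
most $k+1$ segments border $\Omega_0$.

\subsection{Approximants with prescribed multiplicities}

The description above can be reversed.

\begin{proposition}\label{prop:glue}
Let $m_1,\dots,m_k$ be positive integers and let $0<\alpha<\pi$. Put $t_0=0$
and $t_j=2\pi(m_1+\dots+m_j)$. There are a frequency $\omega>0$ and a
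function~\eqref{eq:product} with these multiplicities and all $\imag s_j>0$
which equioscillates with amplitude $\alpha$. In the coordinate
$\zeta=F_0(x)$, the segments bordering $\Omega_0$ are
$[t_j-\alpha,t_j+\alpha]$ for $0\le j\le k$, and the arc between $\Omega_0$ and
$\Omega_j$ is $[t_{j-1}+\alpha,t_j-\alpha]$.
\end{proposition}
\begin{proof}
Start from the half-plane $\imag\zeta\ge0$. For each $j$, attach the
half-cylinder $\{\imag\zeta\le0\}/2\pi m_j\Z$ along
$[t_{j-1}+\alpha,t_j-\alpha]$, identifying points with the same coordinate
$\zeta$. Add one point at the end of each cylinder, and one at the end of the
half-plane. The result is a closed topological disc with $2k$ boundary corners
of angle $2\pi$. Its double is a compact Riemann surface of genus zero. Local
coordinates are $\sqrt{\zeta-\zeta_0}$ at a corner $\zeta_0$,
$\exp(-\ii\zeta/m_j)$ at the end of the $j$th cylinder, and $1/\zeta$ at the
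end of the half-plane.

By uniformization, there is a conformal coordinate $x$ which maps the interior
of the disc onto $\C_+$. We normalize it so that the boundary points
$t_0-\alpha$, $t_k+\alpha$ and $\infty$ of the half-plane go to $-1$, $1$ and
$\infty$. Let $s_j\in\C_+$ be the image of the end of the $j$th cylinder.

The differential $\mathrm d\zeta$ is real along $\R$ and extends
meromorphically to the sphere. It has a double pole at $\infty$, simple poles
at $s_j$ and $\bar s_j$ with residues $\ii m_j$ and $-\ii m_j$, and simple
zeros at the corners. Thus $\mathrm d\zeta/\mathrm dx$ has the
form~\eqref{eq:Fprime} with some $\omega>0$. Let $F$ be its primitive on $\R$
with $F(-1)=-\alpha$.

As $x$ crosses $I$, it passes alternately through free boundary pieces of the
half-plane and of the cylinders. All of them have length $2\alpha$. The
function $F$ increases on the former and decreases on the latter. Hence
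$r=\ee^{\ii\omega x-\ii F}$ has the stated properties.
\end{proof}

\subsection{A variational formula for the frequency}

Proposition~\ref{prop:glue} does not tell us the value of $\omega$. To find it,
for any equioscillating $r$, we use the two systems of half-strip coordinates
\begin{equation}\label{eq:coords}
x=-\cos(\varphi+\ii G)\ \text{ on }\C_+,\qquad
F_0(x)=\lambda-\alpha-\lambda\cos(\theta+\ii\tau)\ \text{ on }\Omega_0,
\end{equation}
with $\varphi,\theta\in(0,\pi)$ and $G,\tau>0$. The side $G=0$ is $I$. The side
$\tau=0$ is the part of $\partial\Omega_0$ between $-1$ and $1$. For a function
$V$ we write
\[
A(V)=\frac1\pi\int_0^\pi V|_{\tau=0}\dd\theta,\qquad
\D(V)=\sum_{j=0}^k\int_{\Omega_j}|\nabla V|^2 .
\]
The Dirichlet integral $\D$ may be computed in any conformal coordinates.

We call $V$ \emph{admissible} if it is continuous on
$\overline{\C_+}\cup\{\infty\}$, locally Lipschitz in $\C_+$ and zero on $I$,
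and if $\D(V)<\infty$ and $|\nabla V|=O(|x|^{-2})$ at infinity. Define
\[
W=G-\tau\ \text{ on }\Omega_0,\qquad W=G\ \text{ elsewhere},\qquad
M=\log(\lambda/\omega).
\]

\begin{proposition}\label{prop:dirichlet}
The function $W$ is admissible and nonnegative, and
\begin{equation}\label{eq:identity}
M=A(W)=\D(W)/\pi>0.
\end{equation}
Every admissible $V$ satisfies
\begin{equation}\label{eq:principle}
M\ge 2A(V)-\D(V)/\pi .
\end{equation}
\end{proposition}
\begin{proof}
Since $F_0(x)\sim\omega x$ at infinity, \eqref{eq:coords} gives $W(\infty)=M$.
After even reflection across $\R\setminus I$, the restriction of $W$ to
$\Omega_0$ is a bounded harmonic function of $\ee^{\ii\theta-\tau}$ in the unit
disc. Its boundary values are those of $G\ge0$. This proves $W\ge0$, the decay
of $\nabla W$, and, by the mean value property, $A(W)=M$. Both $G$ and $\tau$
have a finite Dirichlet integral on bounded sets, as is seen in the
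coordinates~\eqref{eq:coords}. Hence $W$ is admissible.

For admissible $V$, integration in the two half-strips gives
\[
\int_{\C_+}\nabla V\cdot\nabla G=\pi V(\infty),\qquad
\int_{\Omega_0}\nabla V\cdot\nabla\tau=\pi\big(V(\infty)-A(V)\big).
\]
Thus $\int_{\C_+}\nabla V\cdot\nabla W=\pi A(V)$. The choice $V=W$
gives~\eqref{eq:identity}, since $W$ is not constant. Expanding $\D(V-W)\ge0$
gives~\eqref{eq:principle}.
\end{proof}

\section{Error bounds for unitary approximants}\label{sec:bounds}

Both bounds in Theorem~\ref{thm:main} come from comparing $NM$ with
$\log(n/(k\alpha))$.

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
If $r$ has $k\ge1$ distinct poles and equioscillates with amplitude $\alpha$,
then
\begin{equation}\label{eq:lower}
\alpha\ge\frac{\pi}{32\ee}\,\frac{\omega}{k+1}
\Big(\frac{\omega}{\lambda}\Big)^{2k}.
\end{equation}
\end{proposition}
\begin{proof}
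Put $R=\pi\lambda/(8(k+1))$. Since $\lambda>\omega$ by~\eqref{eq:identity}, the
claim is clear if $\alpha\ge R$. So assume $\alpha<R$.

Mark the midpoint of each segment in the flat metric. On each region
$\Omega_j$, let $d$ be the flat distance, within that region, to the nearest
marked point on its boundary. Consider a point which divides an arc into parts
of lengths $l_1$ and $l_2$. The arc is followed by a segment at each end, so
$d=\alpha+\min\{l_1,l_2\}$ at this point, from either side of the arc. Thus $d$
is continuous across the arcs. Also $d\le\alpha$ on $I$. The function
\[
V=\frac1N\log\frac{\min\{\max\{d,\alpha\},R\}}{\alpha}
\]
is constant near $\infty$ and near the singularities of $u$, and it is
admissible.

By Proposition~\ref{prop:star}, each region is a half-plane or the quotient of
a half-plane by a translation. The points for which a given marked point is the
nearest therefore contribute at most
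$N^{-2}\int_\alpha^R t^{-2}\,\pi t\dd t$ to $\D(V)$. There are $N$ marked
points, so $\D(V)\le(\pi/N)\log(R/\alpha)$. Moreover,
$NV\ge\log(R/\alpha)-\log^+(R/d)$. Hence~\eqref{eq:principle} gives
\begin{equation}\label{eq:lower1}
NM\ge\log(R/\alpha)-2A\big(\log^+(R/d)\big).
\end{equation}

Let $\theta_i$ be the coordinates of the at most $k+1$ marked points on
$\partial\Omega_0$. Concavity of the sine on $[0,\pi]$ gives
$|\cos\theta-\cos\theta_i|\ge\frac12|\theta-\theta_i|\sin\theta$. On $\tau=0$
we therefore have
\[
\log^+\frac Rd\le\log\frac1{\sin\theta}
+\sum_i\log^+\frac{2R}{\lambda|\theta-\theta_i|}.
\]
The mean of the right-hand side over $(0,\pi)$ is at most
$\log2+4(k+1)R/(\pi\lambda)=\log2+\frac12$. Now~\eqref{eq:lower1} yields
$\alpha\ge R\,\ee^{-NM}/(4\ee)$, which is~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $E_{n,k}(\omega)<2$, and take a minimizer from
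Proposition~\ref{prop:alt} with $k'\le k$ distinct poles. If $k'\ge1$, then
$\omega<\lambda\le\pi(n+1)$ by~\eqref{eq:lambda} and~\eqref{eq:identity}.
Proposition~\ref{prop:lower}, applied with $k'$, therefore implies
\[
\alpha\ge\frac{\pi}{32\ee}\,\frac{\omega}{k+1}
\Big(\frac{\omega}{\pi(n+1)}\Big)^{2k}.
\]
If $k'=0$, then $\alpha=\omega<\pi$ and the same inequality holds. It remains
to use $2\sin(\alpha/2)\ge2\alpha/\pi$ and $16\ee<44$.
\end{proof}

\subsection{The upper bound}\label{subsec:upper}

We choose the multiplicities so that the segments bordering $\Omega_0$ are
nearly equispaced in $\theta$. Namely, let
\begin{equation}\label{eq:mult}
m_j=n_j-n_{j-1},\qquad
n_j=j+\Big\lfloor(n-k)\sin^2\frac{\pi j}{2k}\Big\rfloor\quad(0\le j\le k).
\end{equation}
These are positive integers with sum $n$, and $m_j\le Cn/k$. Let
$0<\alpha\le\frac12$, and consider the approximant from
Proposition~\ref{prop:glue}, for which $t_j=2\pi n_j$ and
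$\lambda=\pi n+\alpha$.

In the region bordered by the $i$th segment, we draw the half-ellipse whose foci
are the ends of this segment and whose major semi-axis is
\[
h_i=\begin{cases}
m_j&\text{for the segment bordering $\Omega_j$, $j\ge1$},\\
\min\{m_j,m_{j+1}\}&\text{for the segment of $\partial\Omega_0$ centered at $t_j$}.
\end{cases}
\]
Here $m_0=m_1$ and $m_{k+1}=m_k$. The half-ellipses have disjoint interiors,
and they avoid the middle third $J_j$ of each interval $[t_{j-1},t_j]$.

On the $i$th half-ellipse, with center $t$, we use the conformal coordinates
$\zeta=t+\alpha\cos(\psi\pm\ii\ell)$, where $0<\psi<\pi$ and
\begin{equation}\label{eq:ell}
0<\ell<\ell_i:=\arcosh\frac{h_i}{\alpha}\le\log\frac{Cn}{k\alpha}.
\end{equation}
The side $\ell=0$ is the segment. Let $A_i(U)$ denote the mean of a function
$U$ over the curved side $\ell=\ell_i$ with respect to $\psi$.

\begin{proposition}\label{prop:average}
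Let $U$ be defined separately on the closure of each region, where it is
bounded, continuous, and locally Lipschitz in the interior. Assume that
$\D(U)<\infty$ and that the two boundary values of $U$ agree on every $J_j$.
Then
\[
\Big|A(U)-\frac1N\sum_{i=1}^NA_i(U)\Big|^2\le C\beta\,\D(U),
\qquad\text{where }\ \beta=\frac1k+\frac kn .
\]
Here $A(U)$ refers to the values of $U$ on the closure of $\Omega_0$.
\end{proposition}

We postpone the proof to Appendix~\ref{app}.

\begin{proposition}\label{prop:upper}
For the multiplicities~\eqref{eq:mult} and $0<\alpha\le\frac12$,
\begin{equation}\label{eq:upper}
NM\le\log\frac{n}{k\alpha}+C+\frac{Ck^2}{n}.
\end{equation}
\end{proposition}
\begin{proof}
Put $a_i=A_i(W)\ge0$. Let $\chi_i=1-\ell/\ell_i$ on the $i$th half-ellipse and
$\chi_i=0$ elsewhere, and set $U=W+\sum_ia_i\chi_i$. We have
$\D(\chi_i)=\pi/\ell_i$. Since $W$ vanishes on the segments, we also have
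$\int\nabla W\cdot\nabla\chi_i=-\pi a_i/\ell_i$. Together
with~\eqref{eq:identity}, this gives
\begin{equation}\label{eq:split}
\sum_{i=1}^N\frac{a_i^2}{\ell_i}+\frac{\D(U)}{\pi}=M .
\end{equation}
Furthermore, $U\ge W$, $A_i(U)=a_i$, and $U=W$ on each $J_j$. By
Proposition~\ref{prop:average},
\[
M=A(W)\le A(U)\le\frac1N\sum_{i=1}^Na_i+\sqrt{C\beta\,\D(U)} .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:split} now show that
\[
M^2\le\Big(\frac1{N^2}\sum_{i=1}^N\ell_i+C\beta\Big)M .
\]
Multiply by $N/M$ and insert~\eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
With the constant from~\eqref{eq:upper}, put
\[
\alpha=\ee^{C+Ck^2/n}\,\frac nk\Big(\frac{\omega}{\pi n}\Big)^{2k+1}.
\]
If $\alpha>\frac12$, then $r\equiv1$ has an error of at most $4\alpha$.
Otherwise, let $r$ be the approximant considered above and let $\omega'$ be its
frequency. By~\eqref{eq:upper},
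$\omega'=(\pi n+\alpha)\ee^{-M}\ge\omega$. Thus $r(\omega x/\omega')$ is an
A-stable element of $\U_{n,k}$ which approximates $\ee^{\ii\omega x}$ on $I$
with an error of at most $\alpha$.
\end{proof}

\section{Advantages of unequal multiplicities}\label{sec:explicit}

The poles in Proposition~\ref{prop:glue} are defined by a conformal map. For
fixed $k$ and large $n$, good poles can be written down almost explicitly. They
lie close to an ellipse with foci $\pm1$. Passing from a circle to $I$ by the
Joukowski map, as we do here, is in the spirit of the device of Newman used
in~\cite{Br84}. Let
\[
\phi_j=\frac{\pi j}{k+1},\qquad
\mu=n\tan\frac{\pi}{2k+2},\qquad
c_k=(2k+2)\tan\frac{\pi}{2k+2}>\pi ,
\]
and note that $\sum_{j=1}^k\mu\sin\phi_j=n$.

\begin{proposition}\label{prop:explicit}
Fix $k$ and let $n$ be sufficiently large. Let $m_1,\dots,m_k$ be integers with
sum $n$ and $|m_j-\mu\sin\phi_j|\le1$. There are points
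$z_j=\ee^{\ii\phi_j}+O_k(1/n)$, independent of $\omega$, with the following
property. If $\rho:=c_kn/\omega\ge2$, then~\eqref{eq:product} with
$s_j=\frac12(\rho z_j+1/(\rho z_j))$ and a suitable $\gamma$ is A-stable, and
its uniform error is at most
\begin{equation}\label{eq:explicit}
\frac{\omega}{2k+1}\Big(\frac{\omega}{c_kn}\Big)^{2k}
\big(1+O_k(1/n+1/\rho)\big).
\end{equation}
\end{proposition}
\begin{proof}
For $x\in I$ and $|y|<1$, the Chebyshev polynomials satisfy
$\log(1-2xy+y^2)=-2\sum_{l\ge1}T_l(x)y^l/l$. We apply this with
$y=1/(\rho z_j)$. For a suitable $\gamma$, a continuous argument of $r$ on $I$
is then
\begin{equation}\label{eq:cheb}
4\sum_{l\ge1}\frac{p_l}{l\rho^l}\,T_l(x),\qquad
p_l=-\sum_{j=1}^km_j\imag z_j^{-l}.
\end{equation}
For $z_j=\ee^{\ii\phi_j}$ and the real weights $\mu\sin\phi_j$ in place of
$m_j$, discrete orthogonality of the sines gives
\begin{equation}\label{eq:moments}
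p_1=c_kn/4,\qquad p_2=\dots=p_{2k}=0,
\end{equation}
and $p_{2k+1}=-p_1$.

At this point the real derivative of $(z_j)\mapsto(p_l/n)_{l\le2k}$ is
invertible, because a vector in its kernel solves a Vandermonde system with the
$2k$ distinct nodes $\ee^{\pm\ii\phi_j}$. Passing to integer multiplicities
changes the weights $m_j/n$ by at most $1/n$. By the implicit function theorem,
\eqref{eq:moments} can be restored by moving the $z_j$ by $O_k(1/n)$.

The first term in~\eqref{eq:cheb} is now $\omega x$. The term $l=2k+1$ has the
norm $\omega\rho^{-2k}(1+O_k(1/n))/(2k+1)$, and the remaining terms are
$O_k(\omega\rho^{-2k-1})$ in total. Finally, $\imag s_j>0$ because
$|\rho z_j|>1$ and $\imag z_j>0$.
\end{proof}

\begin{remark}\label{rmk:steps}
Let $n=km$, and consider $m$ equal steps with the unitary best approximant of
degree $k$ for the frequency $\omega/m$. By~\cite[Proposition~8.3]{JS23}, the
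error of one step is asymptotic to
$2^{-2k}(k!)^2(\omega/m)^{2k+1}/((2k)!(2k+1)!)$ as $\omega/m\to0$. The phase
errors of the steps add up, so their total is asymptotic to
\[
\frac{\omega}{2k+1}\Big(\frac{\omega}{b_kn}\Big)^{2k},\qquad
b_k=\frac2k\Big(\frac{(2k)!}{k!}\Big)^{1/k}.
\]
We have $b_1=c_1$ and $b_2=c_2$, but $b_3\approx3.288<c_3\approx3.314$. As
$k\to\infty$, $b_k\to8/\ee\approx2.94$, and the loss relative
to~\eqref{eq:explicit} is $(c_k/b_k)^{2k}\sim\frac12(\ee\pi/8)^{2k}$. The case
$m=1$ also shows that~\eqref{eq:law} fails for $k=n$, so that some restriction
on $k$ is needed there. We do not claim that $k\le\sqrt n$ is the largest
possible range.
\end{remark}

\section{Products of Crank--Nicolson steps}\label{sec:CN}

A unitary function whose poles are real in the variable $z=\ii x$ has the form
\begin{equation}\label{eq:CN}
r(x)=\ee^{\ii\gamma}\prod_{j=1}^n\frac{1+\ii a_jx}{1-\ii a_jx},\qquad a_j\in\R .
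\end{equation}
Each factor is a Crank--Nicolson step, which needs only real arithmetic for a
real skew-symmetric problem. We allow steps of both signs, so $r$ need not be
A-stable. Let $n_*(\omega,\varepsilon)$ be the least $n$ for which a
function~\eqref{eq:CN} has a uniform error of at most $\varepsilon$
in~\eqref{eq:problem}.

\begin{theorem}\label{thm:CN}
As $\omega\to\infty$, uniformly for $0<\varepsilon\le1$,
\[
n_*(\omega,\varepsilon)=(1+o(1))\,\frac\omega\pi\log\frac\omega\varepsilon .
\]
\end{theorem}

We use the following theorem of Markov, see~\cite[Chapter~VII]{KN77}. For a
measurable function $g\colon[0,T]\to[0,1]$ and an integer $q\ge1$, there is a
union of at most $q$ intervals in $[0,T]$ whose indicator function has the same
moments of orders $0,\dots,q-1$ as $g$.

\begin{proof}
Put $L=\log(\omega/\varepsilon)$, so that $L\to\infty$. We substitute
$x=\sech v$ and $a_j=\sinh y_j$. Differentiation with respect to $y$ verifies
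the identity
\[
2\arctan(\sinh y\,\sech v)=\int_{-y}^{y}\sech(v+t)\dd t=:S_v(y).
\]
The odd part of the phase error therefore equals
\[
e(v)=\omega\sech v-\sum_{j=1}^nS_v(y_j).
\]
A uniform error of at most $\varepsilon$ implies $|e|\le2\varepsilon$ on $\R$.
Conversely, $|e|\le\varepsilon$ on $\R$ implies a uniform error of at most
$\varepsilon$ for $\gamma=0$.

\emph{Lower bound.} The Fourier transform of $e$ is
\[
\int_\R e(v)\ee^{-\ii\xi v}\dd v
=\pi\sech\frac{\pi\xi}2\,\Big(\omega-\sum_{j=1}^n\frac{2\sin\xi y_j}{\xi}\Big).
\]
For $\xi\ge\sigma>0$, the last factor is at least $\omega-2n/\sigma$. Integrate
$e(v)\ee^{-\ii(\sigma+1)v}$ against the Fej\'er kernel, which has $L^1$ norm
one and Fourier transform $\max\{0,1-|\xi|\}$. This gives
\[
\omega-\frac{2n}\sigma\le4\varepsilon\cosh\frac{\pi(\sigma+2)}2 .
\]
For $\sigma=\frac2\pi(L-\log L)$ the right-hand side is at most $C\omega/L$.
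Hence $n\ge\frac\omega\pi(L-\log L)(1-C/L)$.

\emph{Upper bound.} We first allow real multiplicities, using a damped form of
the interpolation formula behind Bernstein's inequality~\cite[Chapter~11]{Bo54}.
Fix a small $\delta>0$, and put
\[
b=\frac\pi2-\delta,\qquad \sigma=\frac{(1+4\delta)L}{b},\qquad
\tau_j=\frac{(j+\frac12)\pi}{\sigma}.
\]
The odd function $f(y)=\ee^{-\delta Ly^2}S_v(y)$ is analytic in the strip
$|\imag y|\le b$, where it is $O_\delta(\ee^{3\delta L})$ uniformly in
$v\in\R$. Also $f'(0)=2\sech v$. Integrating $f(y)/(y^2\cos\sigma y)$ around
the strip, we obtain from the residue theorem
\begin{equation}\label{eq:bernstein}
\omega\sech v=\sum_{j\ge0}w_jS_v(\tau_j)
+O_\delta(\varepsilon\ee^{-\delta L}),\qquad
w_j=\frac{(-1)^j\omega\,\ee^{-\delta L\tau_j^2}}{\sigma\tau_j^2}.
\end{equation}
The weights satisfy
$\sum_j|w_j|\le\omega\sigma\pi^{-2}\sum_{j\ge0}(j+\frac12)^{-2}=\omega\sigma/2$.
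The terms with $\tau_j>T:=\sqrt{2/\delta}$ contribute at most
$\frac\pi2\omega\sigma\ee^{-2L}=o(\varepsilon)$. With the step function
$g_0(t)=\sum_{t<\tau_j\le T}w_j$, we can thus write~\eqref{eq:bernstein} as
\begin{equation}\label{eq:step}
\omega\sech v=\int_0^Tg_0(t)S_v'(t)\dd t+o(\varepsilon).
\end{equation}

Apply Markov's theorem to the fractional part of $g_0$, and let $g_1$ be the
sum of $\lfloor g_0\rfloor$ and the resulting indicator function. Then
$|g_1-g_0|\le1$, and $g_1-g_0$ is orthogonal on $[0,T]$ to the polynomials of
degree less than $q$. The function $S_v'(t)=\sech(v+t)+\sech(v-t)$ is analytic
and bounded for $|\imag t|\le1$, uniformly in $v$. For some $q=O_\delta(L)$,
these polynomials therefore approximate it on $[0,T]$ to within $\ee^{-2L}$. As
$\ee^{-2L}=o(\varepsilon)$, formula~\eqref{eq:step} remains valid with $g_1$ in
place of $g_0$.

Extend $g_1$ by zero beyond $T$. It is an integer-valued step function. Since
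$g_0$ has $O_\delta(L)$ jumps, the variation of $g_1$ on $(0,\infty)$ is an
integer $n\le\omega\sigma/2+O_\delta(L)$. Thus $g_1$ is almost everywhere a sum
of $n$ functions of the form $\pm1_{[0,y]}$. As $S_v$ is odd, the integral
in~\eqref{eq:step} becomes $\sum_{j=1}^nS_v(y_j)$ with real $y_j$. For large
$\omega$ we conclude that
\[
n_*(\omega,\varepsilon)\le\frac{\omega L}{\pi}
\Big(\frac{1+4\delta}{1-2\delta/\pi}+O_\delta(1/\omega)\Big).
\]
Since $\delta$ was arbitrary, the proof is complete.
\end{proof}

\appendix
\section*{Appendix}
\section{An averaging estimate on the order star}\label{app}

We work in the setting of Subsection~\ref{subsec:upper}. On $\tau=0$ we have
$\zeta=\pi n-\lambda\cos\theta$. For $1\le j\le k-1$, let $\vartheta_j$ be the
value of $\theta$ at $\zeta=t_j$. Put $\vartheta_0=0$ and $\vartheta_k=\pi$.

\begin{proposition}\label{prop:mult}
The multiplicities~\eqref{eq:mult} satisfy
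\begin{equation}\label{eq:multest}
m_j\asymp1+\frac nk\sin\frac{\pi(j-\frac12)}k,\qquad
\Big|\vartheta_j-\frac{\pi j}k\Big|\le\frac{Ck}n .
\end{equation}
In particular, $m_j\asymp m_{j+1}$.
\end{proposition}
\begin{proof}
The expression inside the floor in~\eqref{eq:mult} has the increments
\[
d_j=(n-k)\sin\frac\pi{2k}\,\sin\frac{\pi(j-\frac12)}k ,
\]
and $\max\{1,d_j\}\le m_j\le d_j+2$. This gives the first estimate.

For the second, let $1\le j\le k-1$. Then
\[
\sin^2\frac{\vartheta_j}2=\frac{2\pi n_j+\alpha}{2\pi n+2\alpha}
=\sin^2\frac{\pi j}{2k}+O\Big(\frac{\min\{j,k-j\}}n\Big).
\]
Since $\sin\frac{\pi j}{2k}\ge\frac jk$ and
$\cos\frac{\pi j}{2k}\ge\frac{k-j}k$, the sines of $\vartheta_j/2$ and
$\pi j/(2k)$ differ by $O(k/n)$, and so do their cosines. Both angles lie in
$[0,\pi/2]$, so they also differ by $O(k/n)$.
\end{proof}

We need a standard trace inequality. Let $B$ be a closed rectangle with sides
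$\asymp m$, and let $\nu$ be a probability measure on $B$ which gives mass at
most $Cs/m$ to every disc of radius $s$. If $U$ is continuous on $B$ with a
square-integrable gradient and mean value $U_B$, then
\begin{equation}\label{eq:trace}
\Big|\int U\dd\nu-U_B\Big|^2\le C\int_B|\nabla U|^2 .
\end{equation}
Indeed, by approximation we may assume that $U$ is smooth. Then
$|U(\zeta)-U_B|$ is at most $C$ times the integral of
$|\nabla U(\zeta')|/|\zeta-\zeta'|$ over $\zeta'\in B$,
see~\cite[Lemma~7.16]{GT01}. The squared $L^2(B)$ norm of
$\zeta'\mapsto\int|\zeta-\zeta'|^{-1}\dd\nu(\zeta)$ is at most
$C\iint\log(Cm/|\zeta_1-\zeta_2|)\dd\nu\dd\nu\le C$. Hence~\eqref{eq:trace}
follows from the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Proposition~\ref{prop:average}]
We assign an index $j(i)$ to the $i$th segment. The segment bordering
$\Omega_j$ and the segment of $\partial\Omega_0$ centered at $t_j$ receive the
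index $j$, for $1\le j\le k$. The segment of $\partial\Omega_0$ centered at
$t_0$ receives the index $1$. Let $\nu_j$ be the uniform probability measure on
$J_j$ in the coordinate $\zeta$, and put $\nu=\frac1N\sum_i\nu_{j(i)}$.

We first compare the means $A_i(U)$ with $\int U\dd\nu$. In the region bordered
by the $i$th segment, let $B_i$ be a smallest axis-parallel rectangle which
contains the $i$th half-ellipse and $J_{j(i)}$. By
Proposition~\ref{prop:mult} and $h_i\ge2\alpha$, both semi-axes of the
half-ellipse and both sides of $B_i$ are $\asymp m_{j(i)}$.
So~\eqref{eq:trace} applies to the measure defining $A_i$ and to $\nu_{j(i)}$,
and gives
\[
\Big|A_i(U)-\int U\dd\nu_{j(i)}\Big|^2\le C\int_{B_i}|\nabla U|^2 .
\]
The rectangles have bounded overlap, and $\int U\dd\nu_j$ is the same from
either side of $J_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:av1}
\Big|\frac1N\sum_{i=1}^NA_i(U)-\int U\dd\nu\Big|^2\le\frac CN\,\D(U).
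\end{equation}

It remains to compare $\int U\dd\nu$ with $A(U)$. Write
$\mathrm d\nu=f(\theta)\dd\theta/\pi$. For
$\vartheta_{j-1}\le\theta\le\vartheta_j$, the estimates~\eqref{eq:multest} give
\[
\sin\theta\le C\Big(\sin\frac{\pi(j-\frac12)}k+\frac kn\Big)\le\frac{Ckm_j}n,
\qquad\text{so}\qquad
0\le f(\theta)\le\frac{Cn\sin\theta}{km_j}\le C .
\]
For the same $\theta$, both $\nu([0,\theta])$ and $\theta/\pi$ equal
$j/k+O(\beta)$. Hence $\int_0^\theta(f-1)=O(\beta)$. Put
$f_l=\frac1\pi\int_0^\pi f(\theta)\cos l\theta\dd\theta$. Parseval's identity
for $f-1$ and for its primitive gives $\sum_{l\ge1}f_l^2\le C$ and
$\sum_{l\ge1}f_l^2/l^2\le C\beta^2$. Consequently,
$\sum_{l\ge1}f_l^2/l\le C\beta$.

Let $\sum_{l\ge0}U_l\cos l\theta$ be the cosine series of $U|_{\tau=0}$. In the
half-strip, the harmonic function $\sum_lU_l\ee^{-l\tau}\cos l\theta$ has the
least Dirichlet integral among all functions with these values on $\tau=0$.
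Thus $\frac\pi2\sum_{l\ge1}lU_l^2\le\D(U)$, and
\[
\Big|\int U\dd\nu-A(U)\Big|^2=\Big|\sum_{l\ge1}U_lf_l\Big|^2\le C\beta\,\D(U).
\]
Together with~\eqref{eq:av1} and $1/N\le\beta$, this proves the proposition.
\end{proof}

\end{document}
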